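# A short proof of the Wei–Zhou convergence theorem for zero points of maximal monotone operators and fixed points of generalized nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $E$ be a real uniformly convex and uniformly smooth Banach space. Suppose that a maximal monotone operator $T$ has a zero point which is fixed by a mapping $S$ that is nonexpansive for the Lyapunov functional. Wei and Zhou proved that two projection schemes with errors converge strongly to such a point. This paper gives a short, self-contained proof under the same conditions on the parameters and errors. The proof uses one elementary lemma and one weak cluster point. It does not need their assumption that $S$ and the duality mapping are weakly sequentially continuous.

## 1. Introduction and preliminaries

Forcing strong convergence by projecting the starting point onto an intersection of half-spaces is an idea of Haugazeau [2]. It was developed in Hilbert spaces in [3, 4] and in Banach spaces in [5, 6]. Wei and Zhou [1] used it to approximate a point that is both a zero of a maximal monotone operator and a fixed point of a generalized nonexpansive mapping; related schemes appear in [7, 8]. Their proof is preceded by eight lemmas. How much of this preparation does the theorem require?

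The shortest earlier route known to us combines the convergence principle of Bauschke and Combettes ([9]; see [10, Proposition 2.5]) with a demiclosedness argument such as that of [11]. As in [1], one proves that the solution set is closed and convex, and projects the starting point onto it. One then identifies every weak cluster point with this projection and upgrades weak convergence to strong convergence. We replace these four tasks by one inequality, which is just the definition of the half-space $W_n$ in the scheme. Evaluated at a single weak cluster point, it shows that the whole sequence converges strongly. It also shows that the projection onto the solution set exists and equals the limit.

First, we fix the notation and prove the only lemma needed. Then we prove the main theorem of [1] without its two weak continuity assumptions, and deduce the companion results. Finally, we treat convex minimization. Remark 2.2 credits the ingredients taken from earlier work.

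Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space with dual $E^*$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The normalized duality mapping $J$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the following textbook facts [13].

- $E$ is reflexive and $E^*$ is uniformly convex.
- $J:E\to E^*$ is a single-valued bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$.
- In a uniformly convex space, if $\|a_n\|\to r$, $\|b_n\|\to r$ and $\|a_n+b_n\|\to2r$, then $a_n-b_n\to0$.

**Definition 1.1** The *Lyapunov functional* is $\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A mapping $S:E\to E$ is *nonexpansive for $\varphi$* if $\varphi(Sx,Sy)\le\varphi(x,y)$ for all $x,y\in E$. Its fixed point set is $\operatorname{Fix}(S)$.

The definition of $\varphi$ gives directly

$$\varphi(x,y)\ge(\|x\|-\|y\|)^2,\tag{1.1}$$

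$$\varphi(v,x)-\varphi(v,y)-\varphi(y,x)=2\langle v-y,Jy-Jx\rangle,\tag{1.2}$$

$$\varphi(x,y)+\varphi(y,x)=2\langle x-y,Jx-Jy\rangle.\tag{1.3}$$

**Lemma 1.1** *Let $\{a_n\}$ and $\{b_n\}$ be sequences in $E$, one of which is bounded. The following are equivalent:*

$$\text{(a) }\ \varphi(a_n,b_n)\to0;\qquad \text{(b) }\ a_n-b_n\to0;\qquad \text{(c) }\ Ja_n-Jb_n\to0.$$

*In particular, $\varphi(a,b)=0$ implies $a=b$.*

**Proof** Each condition implies $\|a_n\|-\|b_n\|\to0$, so that both sequences are bounded. By (1.3), each of (b) and (c) implies (a).

Assume (a). Arguing along subsequences, we may suppose that $\|a_n\|$ and $\|b_n\|$ tend to some $r$, and the case $r=0$ is trivial. By (a), $\langle a_n,Jb_n\rangle\to r^2$. Hence

$$\|a_n+b_n\|\,\|b_n\|\ge\langle a_n+b_n,Jb_n\rangle\to2r^2,\qquad \|a_n\|\,\|Ja_n+Jb_n\|\ge\langle a_n,Ja_n+Jb_n\rangle\to2r^2 .$$

With the triangle inequality, this shows that $\|a_n+b_n\|$ and $\|Ja_n+Jb_n\|$ tend to $2r$. Uniform convexity of $E$ gives (b), and that of $E^*$ gives (c). □

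We write $a_n\sim b_n$ when these conditions hold. By (b), this is an equivalence relation on bounded sequences.

**Definition 1.2** Let $C\subset E$ and $x\in E$. If $\varphi(\cdot,x)$ has exactly one minimizer on $C$, that point is the *generalized projection* $Q_Cx$.

It exists whenever $C$ is nonempty, closed and convex, because $\varphi(\cdot,x)$ is a continuous, strictly convex and coercive function on a reflexive space.

**Definition 1.3** An operator $T:E\to2^{E^*}$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ whenever $x^*\in Tx$ and $y^*\in Ty$. As in [1], it is *maximal monotone* if, in addition, $J+rT$ is onto $E^*$ for every $r>0$. In our spaces this is equivalent to maximality of the graph [14]. The *resolvent* $Q_r^Tx$ is the solution $y$ of $Jx\in Jy+rTy$, and $T^{-1}0=\{x:0\in Tx\}$.

The solution $y$ is unique, since monotonicity and (1.3) give $\varphi(y,y')=0$ for any two solutions $y,y'$.

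## 2. Strong convergence of the iterative schemes

In this section $T:E\to2^{E^*}$ is maximal monotone, $S:E\to E$ is nonexpansive for $\varphi$, and

$$F:=T^{-1}0\cap\operatorname{Fix}(S)\ne\emptyset .$$

No weak continuity of $J$ or $S$ is assumed.

**Theorem 2.1** *Suppose that*

(i) *$\{\alpha_n\},\{\beta_n\}\subset[0,1)$, with $\sup_n\alpha_n<1$ and $\sup_n\beta_n<1$;*

(ii) *$\inf_n r_n>0$;*

(iii) *$\{e_n\}\subset E$ and $\|e_n\|\to0$.*

*Then, for every $x_0\in E$, the scheme*

$$\begin{cases}
y_n=Q^T_{r_n}(x_n+e_n),\\
Jz_n=\alpha_nJx_n+(1-\alpha_n)Jy_n,\\
Ju_n=\beta_nJx_n+(1-\beta_n)JSz_n,\\
H_n=\{v\in E:\varphi(v,z_n)\le\alpha_n\varphi(v,x_n)+(1-\alpha_n)\varphi(v,x_n+e_n)\},\\
V_n=\{v\in E:\varphi(v,u_n)\le\beta_n\varphi(v,x_n)+(1-\beta_n)\varphi(v,z_n)\},\\
W_n=\{v\in E:\langle v-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}=Q_{H_n\cap V_n\cap W_n}x_0,\qquad n=0,1,2,\dots
\end{cases}\tag{2.1}$$

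*is well defined, $Q_Fx_0$ exists, and $x_n\to Q_Fx_0$.*

**Proof** Put

$$w_n=x_n+e_n,\qquad t_n=\frac{Jw_n-Jy_n}{r_n}\in Ty_n,\qquad d_n=\varphi(x_n,x_0).$$

By (1.2), the definition of $W_n$ reads

$$v\in W_n\iff\varphi(v,x_n)\le\varphi(v,x_0)-d_n.\tag{2.2}$$

The argument has four steps.

**Step 1.** *The scheme is well defined, and $F\subset W_n$ for all $n$.*

We have $W_0=E$. Suppose that $x_n$ is defined and $F\subset W_n$, and let $p\in F$. Monotonicity gives $\langle y_n-p,t_n\rangle\ge0$, so $\varphi(p,y_n)\le\varphi(p,w_n)$ by (1.2). Also $\varphi(p,Sz_n)\le\varphi(p,z_n)$, because $Sp=p$. Since $\varphi(p,y)=\|p\|^2-2\langle p,Jy\rangle+\|Jy\|^2$ is a convex function of $Jy$, these two inequalities give $p\in H_n\cap V_n$.

The terms $\|v\|^2$ cancel in the definitions of $H_n$ and $V_n$, leaving continuous affine inequalities. So $H_n\cap V_n\cap W_n$ is closed and convex and contains $p$, and $x_{n+1}$ exists. By minimality, the derivative of $\varphi(\cdot,x_0)$ at $x_{n+1}$ in the direction $p-x_{n+1}$ is nonnegative:

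$$2\langle p-x_{n+1},Jx_{n+1}-Jx_0\rangle\ge0 .$$

This says that $p\in W_{n+1}$.

**Step 2.** *$\{x_n\}$ is bounded, $d_n$ increases to a finite limit $d$, and $x_n\sim w_n\sim y_n\sim z_n\sim Sz_n$.*

Taking $v=p\in F$ in (2.2) gives $d_n\le\varphi(p,x_0)$, so $\{x_n\}$ is bounded by (1.1). Taking $v=x_{n+1}$ gives

$$0\le\varphi(x_{n+1},x_n)\le d_{n+1}-d_n .$$

Hence $d_n\uparrow d<\infty$ and $x_{n+1}\sim x_n$. By (iii), $x_n\sim w_n$.

At $v=x_{n+1}$, the right-hand side of the inequality defining $H_n$ therefore tends to $0$, so $x_{n+1}\sim z_n$. The inequality defining $V_n$ then gives $x_{n+1}\sim u_n$. Consequently

$$(1-\alpha_n)(Jy_n-Jx_n)=Jz_n-Jx_n\to0,\qquad(1-\beta_n)(JSz_n-Jx_n)=Ju_n-Jx_n\to0,\tag{2.3}$$

and (i) yields $y_n\sim x_n\sim Sz_n$.

**Step 3.** *There is a point $q\in F$ with $\varphi(q,x_0)\le d$.*

Choose a subsequence along which $x_n\rightharpoonup q$. All limits in this step are taken along it. Weak lower semicontinuity of the norm gives $\varphi(q,x_0)\le d$. By Step 2 and (ii), we have $y_n\rightharpoonup q$, $Sz_n\rightharpoonup q$ and $t_n\to0$.

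Let $b=Q_1^Tq$, so that $Jq-Jb\in Tb$. By monotonicity,

$$0\le\langle y_n-b,\ t_n-(Jq-Jb)\rangle\to-\langle q-b,Jq-Jb\rangle .$$

Thus $\varphi(q,b)=0$ by (1.3). So $b=q$, and $0\in Tq$.

Next, (1.2) and $\varphi(Sz_n,Sq)\le\varphi(z_n,q)$ give

$$\varphi(q,Sq)\le\big[\varphi(z_n,q)-\varphi(Sz_n,q)\big]-2\langle Sz_n-q,Jq-JSq\rangle .$$

The bracket tends to $0$ because $z_n\sim Sz_n$ and $\varphi(\cdot,q)$ is Lipschitz on bounded sets. The last term tends to $0$ because $Sz_n\rightharpoonup q$. Hence $Sq=q$.

**Step 4.** *$x_n\to q$ and $q=Q_Fx_0$.*

Let $p$ be any point of $F$ with $\varphi(p,x_0)\le d$. Since $p\in W_n$ for every $n$, (2.2) gives

$$\varphi(p,x_n)\le d-d_n\to0 ,$$

so the whole sequence $\{x_n\}$ converges strongly to $p$. By Step 3, $q$ is such a point. By uniqueness of limits, it is the only one. Thus $x_n\to q$, and $q$ is the unique minimizer of $\varphi(\cdot,x_0)$ on $F$. □

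**Remark 2.1** Theorem 2.1 contains [1, Theorem 2.1] and applies to more spaces. For example, let $E=\ell^s$ with $1<s<\infty$ and $s\ne2$, and let $\varepsilon_n$ be the unit vectors. Then $\varepsilon_1+\varepsilon_n\rightharpoonup\varepsilon_1$, while

$$J(\varepsilon_1+\varepsilon_n)\rightharpoonup2^{2/s-1}\varepsilon_1\ne J\varepsilon_1 .$$

So the weak continuity assumption of [1] excludes these spaces.

**Remark 2.2** The following ingredients are known, and were proved above to keep the argument self-contained.

- The implication (a)⇒(b) of Lemma 1.1 is due to Kamimura and Takahashi [5, Proposition 2]. The full equivalence is recorded in [12, (2.5)].
- Step 1 and the estimates of Step 2 are standard for projection schemes [1, 3, 5, 6]. The form (2.2) of the half-space appears in [10, (2.14)].
- In Step 3, testing against a resolvent is a classical device in the style of Minty. The proof that $Sq=q$ is the usual argument for generalized nonspreading mappings, a class introduced in [11] that contains $S$. This known argument is what makes weak continuity unnecessary.

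The simplification lies in ending with Step 4, where the limit is produced before $Q_Fx_0$ is known to exist. The proof never uses closedness or convexity of $T^{-1}0$ or $\operatorname{Fix}(S)$, the variational inequality for $Q_F$, or uniqueness of weak cluster points.

**Corollary 2.1** *Let $\{T_i\}_{i\in I}$ be a nonempty family of maximal monotone operators with $D:=\operatorname{Fix}(S)\cap\bigcap_iT_i^{-1}0\ne\emptyset$. For each $i$, let $\{\alpha_{n,i}\},\{\beta_{n,i}\},\{r_{n,i}\}$ satisfy* (i) *and* (ii)*, and let $\|e_n\|\to0$. Given $x_n$, form $H_{n,i}$ and $V_{n,i}$ as in (2.1) from the data with index $i$, and set*

$$x_{n+1}=Q_{C_n}x_0,\qquad C_n=W_n\cap\bigcap_{i\in I}(H_{n,i}\cap V_{n,i}).$$

*Then $x_n\to Q_Dx_0$.*

**Proof** Step 1 applies with $D$ in place of $F$, since $C_n$ is closed and convex. Steps 2 and 3 apply to each $i$, with one subsequence of $\{x_n\}$ chosen independently of $i$. They give $q\in D$ with $\varphi(q,x_0)\le d$. Step 4 then applies to $D$. □

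The second scheme of [1] requires only a small change in Step 2.

**Theorem 2.2** *In (2.1), replace the definitions of $z_n,u_n,H_n,V_n$ by*

$$\begin{cases}
Jz_n=\alpha_nJx_0+(1-\alpha_n)Jy_n,\\
Ju_n=\beta_nJx_0+(1-\beta_n)JSz_n,\\
H_n=\{v\in E:\varphi(v,z_n)\le\alpha_n\varphi(v,x_0)+(1-\alpha_n)\varphi(v,x_n+e_n)\},\\
V_n=\{v\in E:\varphi(v,u_n)\le\beta_n\varphi(v,x_0)+(1-\beta_n)\varphi(v,z_n)\}.
\end{cases}\tag{2.4}$$

*If $\{\alpha_n\},\{\beta_n\}\subset[0,1)$ tend to $0$, and* (ii) *and* (iii) *hold, then the scheme is well defined and $x_n\to Q_Fx_0$.*

**Proof** Steps 1, 3 and 4 are unchanged, as is the proof that $d_n\uparrow d$ and $x_{n+1}\sim x_n\sim w_n$. At $v=x_{n+1}$, the new terms in $H_n$ and $V_n$ are $\alpha_nd_{n+1}$ and $\beta_nd_{n+1}$, which tend to $0$. So again $z_n\sim u_n\sim x_n$. In place of (2.3) we have

$$(1-\alpha_n)(Jy_n-Jx_n)=Jz_n-Jx_n-\alpha_n(Jx_0-Jx_n)\to0,$$

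$$(1-\beta_n)(JSz_n-Jx_n)=Ju_n-Jx_n-\beta_n(Jx_0-Jx_n)\to0 .$$

Hence $y_n\sim x_n\sim Sz_n$, which completes Step 2. □

**Corollary 2.2** *Corollary 2.1 remains true when $H_{n,i}$ and $V_{n,i}$ are formed by (2.4), provided that $\alpha_{n,i}\to0$ and $\beta_{n,i}\to0$ for each $i$.*

**Proof** In the proof of Corollary 2.1, use the version of Step 2 just given. □

## 3. Applications

**Definition 3.1** The *subdifferential* of a proper, convex, lower semicontinuous function $f:E\to(-\infty,+\infty]$ is

$$\partial f(x)=\{x^*\in E^*:f(y)\ge f(x)+\langle y-x,x^*\rangle\text{ for all }y\in E\}.$$

**Theorem 3.1** *Let $f$ be as in Definition 3.1, with set of minimizers $M$. Let $S:E\to E$ be nonexpansive for $\varphi$, with $M\cap\operatorname{Fix}(S)\ne\emptyset$. Run the scheme of Theorem 2.1 or Theorem 2.2, under that theorem's conditions on $\alpha_n,\beta_n,r_n,e_n$, with*

$$y_n=\operatorname*{argmin}_{y\in E}\Big\{f(y)+\frac1{2r_n}\varphi(y,x_n+e_n)\Big\}.\tag{3.1}$$

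*Then $x_n\to Q_{M\cap\operatorname{Fix}(S)}x_0$.*

**Proof** The subdifferential of a proper, convex, lower semicontinuous function on a Banach space is maximal monotone [15], and $(\partial f)^{-1}0=M$. The function $\varphi(\cdot,x_n+e_n)$ is convex and continuous. By the subdifferential sum rule, $y$ is therefore a minimizer in (3.1) exactly when

$$0\in\partial f(y)+r_n^{-1}\big(Jy-J(x_n+e_n)\big).$$

Thus $y_n=Q_{r_n}^{\partial f}(x_n+e_n)$, and Theorems 2.1 and 2.2 apply with $T=\partial f$. □

**Remark 3.1** This recovers the applications in [1, Section 3], again without weak sequential continuity of $J$ or $S$.
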